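# Counting Impostors: The Sample Complexity of Symmetric Adaptive Sampling at Moderate Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The change-of-measure bound for pure exploration is exact as the error probability $\delta$ tends to zero, but it can be far too small when there are many arms. We give a formula that is valid in both regimes. Fix any finite set of reward distributions with finite pairwise KL divergences. For every permutation-invariant structural constraint, every symmetric objective and every instance, the optimal sample complexity equals the value of an explicit program, up to a factor $1\pm\varepsilon$ and a bounded number of pulls per arm. This holds uniformly in the number of arms and in all $\delta$ below a constant. The program prices an alternative instance by the number of *impostor* arms it must create or remove. We also prove two arm-by-arm characterizations, with universal constants, for measures known up to a permutation. One is a converse to the Simulator of Simchowitz, Jamieson and Recht: for arbitrary measures and labels, data-dependent swaps of two arms determine which per-arm budgets can be met.

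## 1 Introduction

In a pure-exploration problem, a learner samples adaptively from $n$ unknown distributions and must report some property of them with error probability at most $\delta$. The distributions usually obey a known constraint, and one would like to know how the constraint and the objective determine the number of samples.

For a fixed instance and $\delta\to0$, the answer is an experiment-design program [2, 4, 5]. Simchowitz, Jamieson and Recht [1] showed that this program omits two costs, which can dominate unless $\delta$ is exponentially small in $n$:

1. The learner has to discover which arms deserve the samples.
2. The learner has to reject many alternatives at once.

They introduced the Simulator to bound these costs from below for best-arm and top-$k$ identification, and named more general structured problems as their real goal. The natural question is what should replace the asymptotic program.

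We answer this for all symmetric problems over a finite set of reward distributions. Both costs come from one quantity: the number of arms of one type that still look like another type when the learner stops pulling them. We call these arms impostors. Accounting for them gives the leading constant of the sample complexity whenever that complexity is superlinear in $n$. In particular, it determines which logarithmic factors adaptivity can remove.

The lower-order term in this result depends on the set of distributions. When the instance is known up to a permutation, we give two further characterizations that have no such dependence and that control each arm separately.

Section 2 fixes the setting and Section 3 states the results. Section 4 presents the algorithm, whose analysis is in Appendix A. Section 5 proves the matching lower bound. The arm-by-arm results are proved in Section 6 and Appendix B.

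## 2 Preliminaries

Let $P_1,\dots,P_m$, $m\ge2$, be distinct probability measures with densities $p_i$. For a string $x$ of samples, $p_i(x)$ is the product density. Except in Theorem 2, we assume that $K_{ij}=\mathrm{KL}(P_i,P_j)$ is finite. Let $K_-$ and $K_+$ be the smallest and largest $K_{ij}$ with $i\ne j$.

An *instance* is a vector $\sigma\in[m]^n$. Arm $a$ has *type* $\sigma_a$, and its pulls are i.i.d. from $P_{\sigma_a}$. A *rearrangement* of $\sigma$ is an instance $\sigma\circ\pi$, where $\pi$ permutes $[n]$.

**Definition 1.** A *symmetric problem* is a class $\mathcal S\subset[m]^n$ closed under rearrangement, together with an answer map $S^*$ on $\mathcal S$ such that $S^*(\sigma)=S^*(\sigma')$ implies $S^*(\sigma\circ\pi)=S^*(\sigma'\circ\pi)$ for all $\pi$.

This covers best-arm, top-$k$, ranking, thresholding, clustering and all symmetric partial functions, under any constraint on the multiset of distributions.

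An algorithm pulls arm $a$ a total of $N_a$ times, and $T=\sum_aN_a$. It is *$\delta$-correct* if, on every instance in $\mathcal S$, it stops almost surely and errs with probability at most $\delta$. As in [1, 6, 7], the complexity of an instance is averaged over a uniformly random permutation:
$$T_\delta(\sigma)=\inf_{\mathsf{Alg}\ \delta\text{-correct}}\ \mathbb E_\pi\,\mathbb E_{\sigma\circ\pi,\mathsf{Alg}}[T].$$
The algorithm may therefore be tuned to the multiset of types in $\sigma$, but it must be correct on all of $\mathcal S$.

Fix $\sigma\in\mathcal S$. Let $n_i$ be its number of arms of type $i$, and let $I=\{i:n_i\ge1\}$. For two instances, put $f_{ij}(\sigma,\sigma')=\#\{a:\sigma_a=i,\ \sigma'_a=j\}$, and let
$$\mathcal F=\{f(\sigma,\sigma'):\ \sigma'\in\mathcal S,\ S^*(\sigma')\ne S^*(\sigma)\}.$$
Two pairs with the same matrix differ by a simultaneous permutation. Hence, for every rearrangement $\tilde\sigma$ of $\sigma$,
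$$f(\tilde\sigma,\sigma')\in\mathcal F\iff\sigma'\in\mathcal S\text{ and }S^*(\sigma')\ne S^*(\tilde\sigma).\tag{1}$$

An *allocation* is a vector $t\in[0,\infty)^I$, and $|t|=\sum_{i\in I}n_it_i$. We write $L=\log(1/\delta)$, and $\mathrm{kl}$ denotes binary relative entropy.

## 3 Statements of Results

We begin with the standard bound.

**Proposition 1** ([3, Lemma 1]). *For an algorithm that stops almost surely, two instances $\sigma,\sigma'$, and an event $E$ determined by the run,*
$$\sum_a\mathbb E_\sigma[N_a]\,K_{\sigma_a\sigma'_a}\ge\mathrm{kl}\big(\mathbb P_\sigma(E),\mathbb P_{\sigma'}(E)\big).$$

The *profile* of an algorithm is the allocation $u$ in which $u_i$ is the expected number of pulls per arm of type $i$, under a random rearrangement of $\sigma$. Averaging Proposition 1 over simultaneous permutations shows that a $\delta$-correct algorithm satisfies
$$\sum_{i\ne j}f_{ij}\,u_iK_{ij}\ge\mathrm{kl}(1-\delta,\delta)\qquad\text{for all }f\in\mathcal F.\tag{2}$$
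Minimizing $|u|$ subject to (2) gives the asymptotic program, called the oracle bound in [1].

We keep the form of this program and change the price of an alternative. Given an allocation $t$, define
$$w_{ij}=e^{-t_iK_{ij}},\qquad\lambda_{ij}=n_jw_{ij}\qquad(i\in I,\ j\ne i),$$
and let $\lambda_{ij}=0$ for $i\notin I$. Roughly $\lambda_{ij}$ arms of type $j$ still look like type $i$ after $t_i$ pulls. The prices of creating and of removing $x$ such impostors are
$$c^+_{ij}(x)=x\log\Big(1+\frac{x}{(n_j+x)\,w_{ij}}\Big),\qquad c^-_{ij}(x)=\frac{x^2}{(\lambda_{ij}-x)_+}.$$
Both are $0$ at $x=0$, and $c^-_{ij}$ may be infinite.

An alternative can turn an arm of type $i$ into type $j$ unnoticed in two ways. The arm may look like $i$ and become an impostor. Or it may already look like $j$ and cease to be one. Accordingly, with $x,y$ ranging over nonnegative integers, let
$$\mathcal C_t(f)=\sum_{i\in I,\ j\ne i}\ \min_{x+y=f_{ij}}\big\{c^+_{ij}(x)+c^-_{ji}(y)\big\},$$
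$$\Gamma_\delta(\sigma)=\inf\big\{|t|:\ \mathcal C_t(f)\ge L\text{ for all }f\in\mathcal F\big\}.$$

**Theorem 1 (All symmetric problems).** *For every $\varepsilon>0$ there are $C$ and $\delta_0>0$, depending only on $\varepsilon$ and $P_1,\dots,P_m$, such that for every $n$, every symmetric problem, every $\sigma\in\mathcal S$ and every $\delta\le\delta_0$,*
$$(1-\varepsilon)\,\Gamma_\delta(\sigma)-Cn\ \le\ T_\delta(\sigma)\ \le\ (1+\varepsilon)\,\Gamma_\delta(\sigma)+Cn.$$

When impostors are rare, $c^-_{ij}(x)$ is infinite and $c^+_{ij}(x)\approx x\,t_iK_{ij}-x\log(1+n_j/x)$. This is the change-of-measure term in (2) minus a Fano-type entropy. When impostors are plentiful, both prices are about $x^2/\lambda_{ij}$, because the alternative hides in the fluctuations of their number.

We give two examples with types $0$ and $1$. In both we use that $\mathcal C_t(f)$ is nondecreasing in the off-diagonal entries of $f$.

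**Top-$k$.** Exactly $k$ arms have type $1$, where $1\le k<n$, and the learner must find them. The binding alternative is $f_{01}=f_{10}=1$. For $L\ge2$, feasibility forces $\lambda_{01},\lambda_{10}<2$ and $\lambda_{01}\lambda_{10}\le9\delta$. Conversely, $\lambda_{01},\lambda_{10}\le1$ and $\lambda_{01}\lambda_{10}\le\delta/4$ suffice. Hence
$$\Gamma_\delta=\frac{k\log(n-k)}{K_{10}}+\frac{(n-k)\log k}{K_{01}}+\min\Big\{\frac k{K_{10}},\frac{n-k}{K_{01}}\Big\}L+O(n).$$
The first two terms are the logarithmic factors found in [1, 6], now with their exact constants. The oracle bound sees only the third.

**Approximate counting.** The learner must decide whether at most $k$ or at least $k+d$ arms have type $1$, where $k+d\le n$. Let $\sigma$ have exactly $k\le n/\log n$ such arms. The binding alternative is $f_{01}=d$. Taking $t_1=K_{10}^{-1}\log n$ rules out removals at total cost $O(n)$, so
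$$\Gamma_\delta=\frac n{K_{01}}\log_+\!\Big[\Big(1+\frac kd\Big)\big(e^{L/d}-1\big)\Big]+O(n).$$
For $d=1$ this recovers the threshold bound of [10, 11]. For $d\ge L$ it is $\frac n{K_{01}}\log_+(kL/d^2)+O(n)$, while the oracle bound is $O(n)$.

### 3.1 A Converse to the Simulator

Now let $\nu_1,\dots,\nu_n$ be arbitrary known measures on a common space, with densities $p_i$, labels $\ell_i$ and integer budgets $t_i\ge1$. The measures are assigned to the arms in uniformly random order. An algorithm *succeeds* if, for every $i$, the arm carrying $\nu_i$ is given the label $\ell_i$ and is pulled at most $t_i$ times.

Let $\mathrm{err}(t)$ be the infimum of the failure probability. Let $\mathrm{err}_{\rm sep}(t)$ be the infimum over *separable* algorithms, which apply one stopping and labeling rule to each arm in isolation.

To define the corresponding non-adaptive quantity, draw independent strings $X_i\sim\nu_i^{\otimes t_i}$. For a pair with $\ell_i\ne\ell_j$, let $x$ and $y$ be the first $\min(t_i,t_j)$ samples of $X_i$ and $X_j$. Call the pair *swappable* if
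$$p_j(x)p_i(y)\ge p_i(x)p_j(y).$$
Let $\mathrm{swap}(t)$ be the probability that some pair is swappable.

**Theorem 2 (Per-arm budgets).** *There is a universal constant $C$ such that, for all measures, labels and budgets,*
$$\mathrm{swap}(4t)\le C\,\mathrm{err}(t),\qquad\mathrm{err}(4t)\le\mathrm{err}_{\rm sep}(4t)\le C\min\{\mathrm{err}(t),\mathrm{swap}(t)\}.$$

The lower bounds of [1] force the learner into a data-dependent test between two arms. Theorem 2 says that, up to constants, such tests are the only obstruction to meeting per-arm budgets. Bounds on a single arm, as studied in [1], correspond to making all the other budgets very large.

### 3.2 Expected Pulls, Arm by Arm

Budgets that hold only in expectation can be smaller, because the learner may occasionally overspend on an arm. Return to the notation of Section 2, with $I=[m]$. Let $\mathcal S$ be the set of rearrangements of $\sigma$, and let the answer be the instance itself.

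For a matrix of divergences $\mathsf d$, let $\mathcal R_\delta(\mathsf d)$ be the set of allocations satisfying
$$\sum_{j\ne i}n_je^{-t_i\mathsf d_{ij}}\le\frac12\ \text{ for all }i,\qquad\sum_{\sigma'\in\mathcal S\setminus\{\sigma\}}\exp\Big(-\sum_at_{\sigma_a}\mathsf d_{\sigma_a\sigma'_a}\Big)\le\delta.\tag{3}$$
Let $B_{ij}=-\log\int\sqrt{p_ip_j}$.

**Theorem 3 (Expected pulls).** *There are universal constants $C$ and $\delta_0>0$ such that, for $\delta\le\delta_0$:*

1. *The profile $u$ of any $\delta$-correct algorithm satisfies $C(u+1)\in\mathcal R_\delta(K)$.*
2. *For every $t\in\mathcal R_\delta(B)$, some $\delta$-correct algorithm has profile at most $C(t+1)$.*

For Gaussians with a common covariance, in any dimension, $K=4B$. So (3) describes all attainable profiles up to universal constants, for any number of distinct means and any gaps. Its two conditions correspond to the two costs listed in the introduction.

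### 3.3 Comparison with Earlier Work

The general sharp results [2, 4, 5] fix the instance and let $\delta\to0$. So do the results for anomaly detection, multiple testing and distribution matching in [14, 15, 16]. At moderate confidence, unconstrained Gaussian best-arm identification was recently settled up to constants [7, 8], and top-$k$ is known up to doubly logarithmic factors [6]. These results treat continuously varying means for one objective. They neither imply Theorem 1 nor follow from it.

The closest results to Theorem 1 concern particular problems with two types: sparse recovery [13], and thresholds and exact counting under symmetric binary noise [9, 10, 11]. Gu, Li and Xu [12] give a lower bound for general Boolean functions, up to constants. We know of no earlier formula for arbitrary symmetric constraints and objectives that is sharp uniformly in $n$ and $\delta$.

The masks of Section 5 are a multi-type form of the censored tilting in [1]. They are also related to the free-information arguments of [9, 11]. We add a counting argument that changes many arms of several types at once, in both directions, without losing the constant. Theorem 2 can be read as a sequential, non-asymptotic analogue of the comparison between separable and permutation-invariant rules in compound decision theory [17].

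## 4 Test-and-Count

In Sections 4 and 5 and Appendix A, we take $\varepsilon\le1/4$, and constants depend only on $\varepsilon$ and the measures. We prove Theorem 1 with $O(\varepsilon)$ in place of $\varepsilon$, which is equivalent. Both halves of the proof split according to whether $L\ge C_1n$, where
$$C_1=\frac1\varepsilon\Big(m^2+\frac{mK_+}{\varepsilon K_-}\Big).$$

**Lemma 1.**

(a) *For $a\ge1$, $\ \mathcal C_{a(t+1/K_-)}\ge a\,\mathcal C_t$.*

(b) $x\,t_iK_{ij}-n\le c^+_{ij}(x)\le x(t_iK_{ij}+1)$.

*Proof.* (a) The new allocation replaces $w=w_{ij}$ by at most $e^{-a}w^a$. This multiplies $c^-$ by at least $e^a\ge a$. For $c^+$, put $r=x/(n_j+x)\le1$. Then
$$(1+r/w)^a\le1+2^a\max\{r/w,(r/w)^a\}\le1+e^ar/w^a.$$

(b) Use $x\log(1+n_j/x)\le n$ and $1+1/w\le e/w$. ∎

The algorithm runs a matrix sequential probability ratio test [18] on each arm separately. It tolerates impostors and checks only that their number could be typical. Let $A=m/\sqrt\varepsilon$, and let $D$ be a large constant.

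> **Algorithm 1: Test-and-Count$(t)$**
>
> 1. For $i\in I$, set $t'_i=t_i+\varepsilon|t|/n+Dn/(K_-n_i)$.
> 2. Pull each arm until, for some $i\in I$, its samples satisfy $\log(p_i/p_j)\ge t'_iK_{ij}$ for all $j\ne i$. The arm then *reports* $i$. Let $W_{ij}$ be the probability that an arm of type $j$ reports $i$.
> 3. For a rearrangement $\hat\sigma$ of $\sigma$, let $\hat M_{ij}$ count the arms that report $i$ and have $\hat\sigma_a=j$. Call $\hat\sigma$ *plausible* if
> $$|\hat M_{ij}-n_jW_{ij}|\le A\sqrt{n_jW_{ij}}\qquad\text{for all }i\in I,\ j\ne i.$$
> 4. Output $S^*(\hat\sigma)$ for the first plausible $\hat\sigma$. If there is none, abstain.

**Proposition 2.** *There are constants $D,C,L_0$ such that, if $L\ge L_0$ and $\mathcal C_t\ge(1+4\varepsilon)L$ on $\mathcal F$, then:*

(a) *On every rearrangement of $\sigma$, Algorithm 1 abstains with probability at most $\varepsilon$ and uses at most $(1+\varepsilon)^2|t|+Cn$ pulls in expectation.*

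(b) *On every instance in $\mathcal S$, it outputs a wrong answer with probability at most $e^{-L}/4$.*

*Proof of the upper bound in Theorem 1.* Choose $t$ with $\mathcal C_t\ge L$ on $\mathcal F$ and $|t|\le\Gamma_\delta+1$. For $r=1,2,\dots$, run Algorithm 1 on fresh samples with allocation $r(1+4\varepsilon)(t+1/K_-)$, until it gives an answer.

By Lemma 1(a), Proposition 2 applies to round $r$ at level $rL$. The total error probability is at most $\sum_r\delta^r/4\le\delta/2$. On rearrangements of $\sigma$, round $r$ is reached with probability at most $\varepsilon^{r-1}$. The expected cost is therefore at most $(1+O(\varepsilon))\Gamma_\delta+Cn$.

To ensure stopping on every instance, take a non-adaptive procedure that identifies all types with error probability $\delta/2$, using $N_0$ pulls. Switch to it if the rounds have used $N_0/\varepsilon$ pulls. By Markov's inequality, this multiplies the expected cost by at most $1+\varepsilon$. ∎

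## 5 Lower Bounds via Masks

Fix a $\delta$-correct algorithm with profile $u$ and average cost $\bar T=|u|<\infty$. We will construct an allocation $t$ with
$$|t|\le(1+O(\varepsilon))\bar T+Cn,\qquad\mathcal C_t\ge(1-2\varepsilon)L\ \text{ on }\mathcal F.\tag{4}$$
Lemma 1(a), with $a=1/(1-2\varepsilon)$, then gives the lower bound in Theorem 1.

### 5.1 Exponentially Small $\delta$

Suppose $L\ge C_1n$, and set $t_i=u_i+\varepsilon\bar T/n$. Let $f_{ij}=x_{ij}+y_{ij}$ be a split of $f\in\mathcal F$ with finite cost. Then $y_{ij}\le\lambda_{ji}\le n_ie^{-\varepsilon K_-\bar T/n}$, so
$$\sum_{i\ne j}y_{ij}u_iK_{ij}\le mK_+\bar Te^{-\varepsilon K_-\bar T/n}\le\frac{mK_+n}{\varepsilon K_-}.$$
For small $\delta_0$, the right side of (2) is at least $(1-\varepsilon)L$. Lemma 1(b) now gives $\mathcal C_t(f)\ge(1-\varepsilon)L-\varepsilon C_1n$, which proves (4).

For the rest of this section, assume $L\le C_1n$. Unless stated otherwise, the instance is a uniformly random rearrangement of $\sigma$.

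### 5.2 Building the Simulator

Let $T_i$ be the total number of pulls of arms of type $i$. If $\delta\le\varepsilon/4$, then with probability at least $\varepsilon/4$ the answer is correct and $T\le(1+\varepsilon)(\bar T+1)$. On this event, round each $T_i$ up to a positive multiple of $\varepsilon(\bar T+1)/m$. There are at most $(3m/\varepsilon)^m$ outcomes. So there are deterministic $b_i>0$, with $\sum_ib_i\le(1+2\varepsilon)(\bar T+1)$, such that
$$G=\{\text{the answer is correct and }T_i\le b_i\text{ for all }i\in I\}$$
has probability at least $\gamma:=\frac\varepsilon4(3m/\varepsilon)^{-m}$.

Put $s_i=\lceil(1+\varepsilon)b_i/n_i\rceil$. On $G$, at least $\varepsilon n_i/2$ arms of type $i$ are pulled at most $s_i$ times.

Let $\eta=\gamma\varepsilon/(32m)$. By the strong law of large numbers there is a constant $C_0$, independent of $s_i$, such that
$$\mathcal H_i=\big\{x:\ \log(p_i/p_j)(x)\le(1+\varepsilon)s_iK_{ij}+C_0\text{ for all }j\big\}$$
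has $P_i^{\otimes s_i}$-probability at least $1-\eta/2$. Let $Q_i$ be $P_i^{\otimes s_i}$ conditioned on $\mathcal H_i$. For $i\in I$, define
$$q_{ii}=1-\eta,\qquad q_{ij}=\frac{\eta n_i}{2n}\,e^{-(1+\varepsilon)s_iK_{ij}-C_0}\quad(j\ne i).$$

For every $j\in[m]$, we have the inequality of measures
$$\sum_{i\in I}q_{ij}\,Q_i\otimes P_j^{\otimes\infty}\le P_j^{\otimes\infty}.$$
Indeed, the density of the left side with respect to the right is at most $(1-\eta+\eta/2)/(1-\eta/2)=1$.

We may therefore generate the samples of an arm of type $j$ as follows. With probability $q_{ij}$ the arm receives *mask* $i$. Its first $s_i$ samples then have law $Q_i$, and the later ones are i.i.d. from $P_j$. With the remaining probability it receives no mask, and its samples follow the normalized remainder of the measure. This construction does not change the law of the samples.

Call an arm *closed* if it has a mask $v$ and has been pulled at most $s_v$ times when the algorithm stops. Given its mask, the observed samples of a closed arm carry no information about its type. Let $U_{vj}$ be the number of closed arms with mask $v$ and type $j$. We call $(v,j)$ a *cell*, and put $\mu_{vj}=n_jq_{vj}$. Note that
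$$\mu_{vj}\le\min(n_v,n_j),\qquad\mu_{vv}\ge n_v/2.\tag{5}$$

**Lemma 2.** *Let $A_0=4m/\sqrt\gamma$. With probability at least $\gamma/2$, the event $G$ holds and there are $\phi_v\in[\eta,1]$ such that*
$$U_{vv}\ge\varepsilon n_v/4,\qquad|U_{vj}-\phi_v\mu_{vj}|\le A_0\sqrt{\mu_{vj}}\qquad(v\in I,\ j\in[m]).$$

*Proof.* Let $M_{vj}\sim\mathrm{Bin}(n_j,q_{vj})$ count all arms with mask $v$ and type $j$. List the arms with mask $v$ in the order in which they receive pull number $s_v+1$, followed by the closed ones in order of index.

Given the masks and the table $M$, the types are uniformly arranged among these arms, independently of their first $s_v$ samples and of all other arms. The sequence of types along the list is therefore uniformly ordered. Enlarging the probability space, we may produce this sequence by giving i.i.d. uniform marks in $[0,1]$ to $M_{vj}$ tokens of each type $j$, and sorting by decreasing mark.

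Let $V_{vj}(\phi)$ count the tokens of type $j$ with mark at most $\phi$. The closed arms form a final segment of the list. So there is a $\phi_v$ with $U_{vj}=V_{vj}(\phi_v)$ for all $j$.

The Dvoretzky–Kiefer–Wolfowitz inequality [19] says that the empirical distribution function of $M$ samples deviates from its mean by more than $z$ with probability at most $2e^{-2Mz^2}$. Integrating this, and using $\operatorname{Var}M_{vj}\le\mu_{vj}$, gives
$$\mathbb E\sup_\phi|V_{vj}(\phi)-\phi\mu_{vj}|^2\le4\mu_{vj}.$$
Thus the deviation bounds all hold outside an event of probability $\gamma/4$.

By Markov's inequality, outside a further event of probability $8m\eta/\varepsilon=\gamma/4$, we have $n_v-M_{vv}\le\varepsilon n_v/4$ and $V_{vv}(\eta)<\varepsilon n_v/4$ for all $v$. On $G$, the first inequality gives $U_{vv}\ge\varepsilon n_v/4$. The second then gives $\phi_v\ge\eta$. ∎

### 5.3 Changing the Types of Closed Arms

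For a large constant $D$, set
$$t_i=(1+\varepsilon)s_i+\frac{Dn}{K_-n_i}.$$
This satisfies the first part of (4). Since $e^{-Dn/n_i}\le e^{-D}n_i/n$, we have
$$w_{ij}\le q_{ij}/\beta,\qquad\beta:=\tfrac\eta2e^{D-C_0}.$$

Fix $f\in\mathcal F$. We may assume $\mathcal C_t(f)\le L$. Take an optimal split $f_{ij}=x_{ij}+y_{ij}$. Each nonzero $x_{ij}$ or $y_{ij}$ defines a *move* $e$ of that size $d_e$. The move changes $d_e$ closed arms with a mask $v$ from type $i$ to type $j$.

- A *creation* $x_{ij}$ uses mask $v=i$, and we put $\mu_e=\mu_{ij}$.
- A *removal* $y_{ij}$ uses mask $v=j$, and we put $\mu_e=\mu_{ji}$.

The move leaves cell $(v,i)$ and enters cell $(v,j)$. By (5), both $\mu_{vi}$ and $\mu_{vj}$ are at least $\mu_e/2$.

For any prescribed $\rho>0$, taking $D$ large ensures that every move satisfies
$$d_e\le\rho\,\mu_{vi}.\tag{6}$$
For a creation, Lemma 1(b) and $L\le C_1n$ give $d_e\le(C_1+1)n_i/D$. For a removal, finite cost gives $d_e<\lambda_{ji}\le\mu_{ji}/\beta$.

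Let $h_{vj}$ and $g_{vj}$ be the total sizes of the moves leaving and entering cell $(v,j)$. Put $U'=U-h+g$ and $k_j=\sum_if_{ij}$.

**Lemma 3.** *We have $\delta\ge\mathbb E\big[R\,\mathbf 1\{\text{the answer is correct and }U\ge h\}\big]$, where*
$$R=\prod_j\frac{k_j!}{n_j!}\ \prod_{v,j}\frac{U_{vj}!}{U'_{vj}!}\,q_{vj}^{\,g_{vj}-h_{vj}}.$$

*Proof.* Let the *view* consist of the algorithm's randomness, the masks, the observed samples, and the types of all arms that are not closed. The view determines the answer.

Consider a uniformly random instance with any given type counts $(k'_j)$. The joint density of the view and the types of the closed arms is
$$\prod_jk'_j!\ \prod_{v,j}q_{vj}^{U_{vj}}$$
times a function of the view alone.

Fix a view, and an instance with counts $(n_j)$ and table $U\ge h$ for which the answer is correct. Performing the moves on distinct arms produces
$$\frac1{\prod_ed_e!}\prod_{v,j}\frac{U_{vj}!}{(U_{vj}-h_{vj})!}$$
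different instances, each with counts $(k_j)$ and table $U'$. By (1), each lies in $\mathcal S$ and makes the answer wrong. Each arises from at most
$$\frac1{\prod_ed_e!}\prod_{v,j}\frac{U'_{vj}!}{(U'_{vj}-g_{vj})!}$$
original instances.

Since $U-h=U'-g$, the ratio of these two counts, times the ratio of the densities, is $R$. Summing over instances and integrating over views shows that the expectation in the lemma is at most the error probability on a random instance with counts $(k_j)$. ∎

### 5.4 Proving the Lower Bound

Put $z_e=\min(d_e,d_e^2/\mu_e)$ and $Z=\sum_ez_e$.

**Lemma 4.** *There is a constant $C_2$, independent of $D$, such that for all large $D$, on the event of Lemma 2, we have $U\ge h$ and*
$$-\log R\le\mathcal C_t(f)+C_2(Z+1).$$

*Proof.* Implied constants below do not depend on $D$, and $\rho$ in (6) is taken sufficiently small.

If a move touches a cell whose mean $\mu$ is at least $d_e$, then
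$$d_e^2/\mu\le2z_e.\tag{7}$$
Let $o_j=\sum_vh_{vj}$. By (5)–(7), $o_j\le n_j/2$, and $o_j^2/n_j=O(Z)$ for $j\in I$.

For a move from type $i$ to type $j$ with mask $v$, define
$$a_e=\frac{U_{vi}-h_{vi}}{\phi_v\mu_{vi}},\qquad b_e=\frac{U_{vj}+g_{vj}}{\phi_v\,q_{vj}\max(n_j-o_j,\ d_e/3)}.$$
For a creation, $U_{ii}\ge\varepsilon n_i/4$ and $h_{ii}\le m\rho n_i$, so $a_e\ge\varepsilon/8$. For a removal, $h_{vi}=d_e$ and $\mu_{vi}\ge1/\rho$, so $a_e\ge1-(A_0\sqrt\rho+\rho)/\eta\ge1/2$. In particular, $U\ge h$.

We use the elementary bounds
$$\frac{U!}{U'!}\ge\frac{(U-h)^h}{(U+g)^g},\qquad\frac{k_j!}{n_j!}\ge n_j^{-o_j}\prod_{e\text{ into type }j}\max(n_j-o_j,\ d_e/3)^{d_e}.$$
They give $R\ge\prod_e(a_e/b_e)^{d_e}$, since $\phi_v$ cancels within each move.

*The factors $a_e$.* As $a_e$ is bounded below,
$$-\log a_e\le O\big((1-a_e)_+\big)\le O\big(\mu_{vi}^{-1/2}+h_{vi}/\mu_{vi}\big).$$
The moves leaving one cell therefore contribute at most $O(1+h_{vi}^2/\mu_{vi})$ to $-\log R$. This is $O(1+Z)$ by (6) and (7).

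*The factors $b_e$ when $g_{vj}\le\mu_{vj}$.* This case includes all removals, because $g_{jj}\le m\rho n_j$. Here
$$\log b_e\le O\big(\mu_{vj}^{-1/2}+g_{vj}/\mu_{vj}+o_j/n_j\big).$$
The moves entering one cell contribute at most $O(1+g_{vj}^2/\mu_{vj}+o_j^2/n_j)$. This is $O(1+Z)$ by (7).

*The remaining factors $b_e$.* These belong to creations with $g_{ij}=d_e>\mu_{ij}$, so $z_e=d_e$. We have $U_{ij}\le(1+A_0)d_e$ and $\max(n_j/2,d_e/3)\ge(n_j+d_e)/5$. Since $w_{ij}\le q_{ij}$,
$$d_e\log b_e\le d_e\log\frac{d_e}{(n_j+d_e)q_{ij}}+O(d_e)\le c^+_{ij}(d_e)+O(z_e).$$

Adding the three contributions proves the lemma. ∎

It remains to compare $Z$ with $\mathcal C_t(f)$. A removal costs at least $\beta d_e^2/\mu_e\ge\beta z_e$. By concavity, a creation costs at least
$$d_e\log\Big(1+\frac\beta2\min(1,d_e/\mu_e)\Big)\ge z_e\log(1+\beta/2).$$
So for large $D$ we have $C_2Z\le\varepsilon\,\mathcal C_t(f)$. Lemmas 2–4 now give
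$$\delta\ge\frac\gamma2\exp\big(-(1+\varepsilon)\mathcal C_t(f)-C_2\big).$$
For small $\delta_0$, this implies $\mathcal C_t(f)\ge(1-2\varepsilon)L$. This proves (4), and with it the lower bound in Theorem 1. ∎

## 6 Applying Swaps to Permutations

We now prove Theorem 2. Write $\omega=(X_1,\dots,X_n)$. For $\ell_i\ne\ell_j$, let $\omega^{ij}$ be obtained by exchanging the first $\min(t_i,t_j)$ samples of $X_i$ and $X_j$. Call a measurable function $F$ with values in $[0,1]$ a *cover* if
$$F(\omega)+F(\omega^{ij})\ge1$$
for all such pairs and all $\omega$.

The indicator that some pair is swappable is a cover, and its mean is $\mathrm{swap}(t)$.

The failure probability of any algorithm, conditional on $\omega$, is also a cover. This is the Simulator argument of [1]. Suppose $t_i\le t_j$, and fix the algorithm's randomness. Compare a run on $\omega$, in which $\nu_i$ and $\nu_j$ are at arms $a$ and $b$, with the run on $\omega^{ij}$ in which they are at $b$ and $a$. Both arms show the same first $t_i$ samples in the two runs. If either arm is pulled more than $t_i$ times, the first such pull breaks a budget in one of the runs. Otherwise the runs give arm $a$ the same label, which is wrong in one of them. Averaging over the order of the arms and the randomness proves the claim.

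The next lemma converts any cover into a union bound.

**Lemma 5.** *Let $F$ be a cover with $\mathbb EF=\alpha\le1/10$. There are sets $A_i^s$ of strings of length $s$, for $1\le s\le t_i$, such that*
$$\sum_ia_i\le400\alpha,\qquad\sum_{\{i,j\}:\,\ell_i\ne\ell_j}b_{ij}^4\le100\alpha.$$
*Here $a_i$ is the probability that, for some $s\le t_i$, the first $s$ samples of $X_i$ lie outside $A_i^s$, and*
$$b_{ij}=\int_{A_i^s\cap A_j^s}\sqrt{p_ip_j},\qquad s=\min(t_i,t_j).$$

*Proof.* Consider the first two levels of the Hoeffding decomposition [20], defined by integrating out the other coordinates:
$$F_i=\mathbb E[F\mid X_i]-\alpha,\qquad F_{ij}=\mathbb E[F\mid X_i,X_j]-F_i-F_j-\alpha.$$
These functions are orthogonal, so
$$\sum_i\mathbb EF_i^2+\sum_{\{i,j\}}\mathbb EF_{ij}^2\le\mathbb EF^2\le\alpha.$$

Let $E_i=\{F_i>1/10\}$. Then $\sum_i\mathbb P(X_i\in E_i)\le100\alpha$. Let $A_i^s$ be the set of prefixes of length $s$ given which $X_i\in E_i$ has probability at most $1/4$. Doob's maximal inequality gives $a_i\le4\,\mathbb P(X_i\in E_i)$, which proves the first bound.

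Now let $\ell_i\ne\ell_j$ and $s=t_i\le t_j$. Take $x,y\in A_i^s\cap A_j^s$, and draw a continuation $z\sim\nu_j^{\otimes(t_j-s)}$. We have $x,y\notin E_i$. With probability at least $1/2$, neither $xz$ nor $yz$ lies in $E_j$. In that case the cover property gives
$$1\le\tfrac6{10}+F_{ij}(x,yz)+F_{ij}(y,xz),$$
and so $F_{ij}(x,yz)^2+F_{ij}(y,xz)^2\ge2/25$.

Integrate over $z$, and then over $x,y\in A_i^s\cap A_j^s$ with weight $\min\{p_i(x)p_j(y),p_i(y)p_j(x)\}$. This gives
$$2\,\mathbb EF_{ij}^2\ge\frac1{25}\iint\min\{p_i(x)p_j(y),\ p_i(y)p_j(x)\}\ge\frac{b_{ij}^4}{50}.$$
The last step is Le Cam's inequality $(\int\sqrt{gh})^2\le2\int\min(g,h)$ for sub-probability densities. Summing over pairs proves the second bound. ∎

*Proof of Theorem 2.* It suffices to show that every cover with mean $\alpha$ gives $\mathrm{err}_{\rm sep}(4t)\le C\alpha$ and $\mathrm{swap}(4t)\le C\alpha$. We may assume $\alpha\le1/400$.

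Split the samples of an arm into four interleaved streams. At time $4s$, call an index $j$ *alive* if $t_j\ge s$ and all four streams lie in $A_j^s$. Stop at time $4s$, with label $\ell_i$, if some alive $i$ with $t_i=s$ has larger likelihood than every alive index with a different label. Stop in any case at time $4\max_it_i$.

Suppose the arm carries $\nu_j$. The index $j$ stays alive through time $4t_j$ except with probability $4a_j$. If it stays alive, a wrong label or a late stop requires an index $i$ with $\ell_i\ne\ell_j$ such that, at time $4\min(t_i,t_j)$, both are alive and $p_i\ge p_j$. This has probability at most $b_{ij}^4$. Writing $e_j$ for the probability that the rule fails on $\nu_j$, we obtain
$$\sum_je_j\le1800\,\alpha.\tag{8}$$
This bounds $\mathrm{err}_{\rm sep}(4t)$.

For $\mathrm{swap}(4t)$, discard the event that some index fails to stay alive on its own samples. It has probability at most $1600\alpha$. Apply Markov's inequality to the square root of the likelihood ratio. With $s=\min(t_i,t_j)$, the probability that the pair $\{i,j\}$ is swappable outside the discarded event is at most
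$$\Big(\int_{A_i^s}\sqrt{p_ip_j}\cdot\int_{A_j^s}\sqrt{p_ip_j}\Big)^4.$$
Both integrals are at most $1$. By Cauchy–Schwarz, they are also at most $b_{ij}+\sqrt{a_j}$ and $b_{ij}+\sqrt{a_i}$ respectively. The display is therefore at most
$$(2b_{ij}+\sqrt{a_ia_j})^4\le128\,b_{ij}^4+8a_ia_j.$$
By Lemma 5, the sum over pairs is $O(\alpha)$. ∎

## 7 Conclusion

For symmetric problems over a finite set of distributions, moderate-confidence sample complexity is given by an experiment-design program, once alternatives are priced by the impostors they create or remove. Independent tests of the arms, followed by a check of the counts, attain its value.

Three questions remain open. The term $Cn$ in Theorem 1 depends on the distributions, so the theorem does not resolve problems of linear or smaller complexity, and it does not cover continuous classes. Our algorithms are tuned to the multiset of types, and we do not know the general price of adapting to it. Finally, Theorem 3 concerns identifying every arm, and the corresponding result for arbitrary labels is not known.

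## Appendix A. Upper Bound Proof

We prove Proposition 2. In this appendix, a *cell* is a pair $(i,j)$ with $i\in I$ and $j\ne i$.

**Step 0: Cost and abstention.** Under $P_i$, the log-likelihood ratio $\log(p_i/p_j)$ has mean $K_{ij}$, and $\mathbb E(p_j/p_i)^\theta\le1$ for $\theta\in[0,1]$. By Chernoff's bound, its sum over $s$ samples is below $sK_{ij}/(1+\varepsilon)$ with probability at most $e^{-cs}$, for a constant $c>0$. So an arm of type $i\in I$ is pulled at most $(1+\varepsilon)t'_i+C$ times in expectation. Summing over arms gives the cost bound.

If the instance is a rearrangement of $\sigma$, Chebyshev's inequality shows that it is plausible except with probability $m^2/A^2=\varepsilon$. This proves (a).

**Step 1: Plausible tables are small off the diagonal.** By change of measure,
$$W_{ij}\le e^{-t'_iK_{ij}}\le w_{ij}\,e^{-Dn/n_i}\,e^{-\varepsilon K_-|t|/n}.$$
Let $\hat\sigma$ be plausible. If $\hat M_{ij}\ge1$, then $\sqrt{n_jW_{ij}}\ge1/(1+A)$. Hence $\hat M_{ij}\le(1+A)^2n_jW_{ij}$ in every cell. With $\rho=(1+A)^2e^{-D}$, this gives
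$$\hat M_{ij}\le\rho\min\big\{\lambda_{ij},\ n_i,\ n_je^{-\varepsilon K_-|t|/n}\big\}.\tag{9}$$
We can make $\rho$ as small as we need by increasing $D$.

For the rest of the proof, fix the true instance $\sigma'\in\mathcal S$, with type counts $(k_j)$.

**Step 2: The case $L\ge C_1n$.** Suppose a vector of reports $(z_a)$ leads to a wrong answer $S^*(\hat\sigma)$. By (1) and Lemma 1(b),
$$(1+4\varepsilon)L\le n+\sum_at_{\hat\sigma_a}K_{\hat\sigma_a\sigma'_a}.$$
By (9), the arms with $z_a\ne\hat\sigma_a$ contribute at most
$$mK_+|t|\,e^{-\varepsilon K_-|t|/n}\le\frac{mK_+n}{\varepsilon K_-}$$
to this sum. The vector $(z_a)$ has probability at most $\exp(-\sum_at_{z_a}K_{z_a\sigma'_a})$. Summing over at most $m^n$ vectors bounds the error probability by
$$e^{-(1+4\varepsilon)L+\varepsilon C_1n}\le e^{-(1+3\varepsilon)L}.$$
This is at most $e^{-L}/4$ for large $L_0$.

From now on, assume $L\le C_1n$.

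**Step 3: An error produces an alternative.** Let $M_{ij}$ count the arms that report $i$ and have true type $j$. A union bound over subsets of arms shows that
$$\sum_{j\ne i}M_{ij}\le n_i/2\qquad\text{for all }i\in I,\tag{10}$$
except with probability $m2^ne^{-Dn/2}$. This is at most $e^{-L}/8$ for large $D$.

Suppose that (10) holds and the algorithm outputs a wrong answer $S^*(\hat\sigma)$. For each cell, put
$$x_{ij}=(M_{ij}-\hat M_{ij})_+,\qquad y_{ji}=(\hat M_{ij}-M_{ij})_+.$$
Construct $\tilde\sigma$ from $\sigma'$ as follows. Among the arms reporting $i$, and for each $j\ne i$, change $x_{ij}$ arms of true type $j$ to type $i$, and change $y_{ji}$ arms of true type $i$ to type $j$.

There are enough arms of true type $i$ to do this. The tables $M$ and $\hat M$ have equal row sums, so
$$M_{ii}-\sum_jy_{ji}=\hat M_{ii}-\sum_jx_{ij}.$$
The right side is nonnegative by (10), because (9) gives $\hat M_{ii}\ge(1-m\rho)n_i\ge n_i/2$.

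The table of $\tilde\sigma$ is $\hat M$. So $\tilde\sigma$ differs from $\hat\sigma$ only by permuting arms with the same report. We claim that the two instances have the same answer.

If $\hat M_{ij}\ge1$, then $\lambda_{ij}\ge1/\rho$. The matrix that exchanges one arm of type $i$ with one of type $j$ then costs at most
$$c^+_{ij}(1)+c^-_{ij}(1)\le3\rho<L,$$
so it is not in $\mathcal F$. By (1), such an exchange never changes the answer of a rearrangement of $\sigma$. Since $\hat M_{ii}\ge1$, these exchanges connect all arrangements of the types among the arms reporting $i$. This proves the claim.

Consequently $f(\tilde\sigma,\sigma')\in\mathcal F$. Its off-diagonal entries are $x_{ij}+y_{ij}$, so
$$(1+4\varepsilon)L\le\sum_{\text{cells}}\big[c^+_{ij}(x_{ij})+c^-_{ij}(y_{ji})\big].\tag{11}$$

**Step 4: The alternative forces a large deviation.** Let $\kappa_{ij}=k_jW_{ij}$, and define
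$$\psi(x;\kappa)=\sup_{\theta\in\mathbb R}\{\theta x-\kappa(e^\theta-1)\},\qquad J=\sum_{\text{cells}}\psi(M_{ij};\kappa_{ij}).$$
The Poisson rate function $\psi(x;\kappa)=x\log(x/\kappa)-x+\kappa$ is at least $(\sqrt x-\sqrt\kappa)^2$.

Let $H$ be the maximum of $|M_{ij}^{1/2}-\hat M_{ij}^{1/2}|$ over cells. Equality of the row sums gives
$$k_j-n_j=\sum_{i\ne j}(M_{ij}-\hat M_{ij})-\sum_{i\ne j}(M_{ji}-\hat M_{ji}),$$
where rows outside $I$ are zero. By (9) and (10), every entry here is at most $\max(k_j,n_j)$. Therefore
$$|\sqrt{k_j}-\sqrt{n_j}|\le4mH.\tag{12}$$
Comparing the square roots of $M_{ij}$, $k_jW_{ij}$, $n_jW_{ij}$ and $\hat M_{ij}$ in turn gives
$$H\le\sqrt J+4me^{-D/2}H+A.$$
For large $D$, it follows that $H^2\le8(J+A^2)$.

We now bound each term of (11). Drop the cell indices, and put $d=|M-\hat M|$. Then $d^2\le4H^2\max(M,\hat M)$.

- If $M<\hat M$, then $d\le\hat M\le\rho\lambda$. So $c^-(d)\le2d^2/\lambda\le8\rho H^2$.
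- If $\hat M<M\le2\hat M$, then $c^+(d)\le d^2/\lambda\le8\rho H^2$.
- If $M>2\hat M$, then $d\le M\le12H^2$. Put $r=d/((n_j+d)w)$. Taking $\theta=\log(1+r)$ gives $c^+(d)\le\psi(M;\kappa)+\kappa r$. By (12), $k_j\le2n_j+32m^2H^2$, so
$$\kappa r\le e^{-D}\frac{k_jd}{n_j+d}\le\rho\,(2d+32m^2H^2)\le56m^2\rho H^2.$$

The right side of (11) is thus at most $J+56m^4\rho H^2$. For large $D$, this is at most $(1+\varepsilon)J+1$. For large $L_0$, we conclude that $J\ge(1+\varepsilon)L$.

**Step 5: Large deviations are unlikely.** The arms are independent, so for all real $\theta_{ij}$,
$$\mathbb E\exp\Big(\sum_{\text{cells}}\theta_{ij}M_{ij}\Big)\le\exp\Big(\sum_{\text{cells}}\kappa_{ij}(e^{\theta_{ij}}-1)\Big).$$
Let $y=(1+\varepsilon)L$. For each cell, record whether $M_{ij}\ge\kappa_{ij}$, together with the integer $a_{ij}=\lfloor\min\{\psi(M_{ij};\kappa_{ij}),y\}\rfloor$.

A given record places each $M_{ij}$ beyond a fixed threshold, on a specified side of $\kappa_{ij}$, whose rate is at least $a_{ij}$. By Chernoff's bound, the record has probability at most $\exp(-\sum a_{ij})$. If $J\ge y$, then $\sum a_{ij}\ge y-m^2$. Hence
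$$\mathbb P(J\ge y)\le(2y+2)^{m^2}e^{m^2-y}\le e^{-L}/8$$
for large $L_0$. Together with the exceptional event in Step 3, this proves (b). ∎

## Appendix B. Proof of Theorem 3

**Lower bound.** We use the inequality
$$\mathrm{kl}(p,q)\ge p\log(1/q)-\log2\ge\tfrac12\log(1/q)\qquad(p\ge0.9,\ q\le0.1).\tag{13}$$

Fix a type $i$. List the $n$ measures with repetition, and label each by its type. Give one measure of type $i$ the budget $s=\lceil(u_i+1)/\delta_0\rceil$. Give the others budgets so large that, in the sense of Section 3.1, the algorithm fails with probability at most $3\delta_0$.

For small $\delta_0$, inequality (8) gives a one-arm rule whose failure probabilities sum to at most $0.1$. Let $E$ be the event that this rule stops by time $4s$ with label $i$. Then $P_i^{\otimes4s}(E)\ge0.9$ and $\sum_{j\ne i}n_jP_j^{\otimes4s}(E)\le0.1$. Data processing and (13) give $e^{-8sK_{ij}}\le P_j^{\otimes4s}(E)$. This proves the first condition of (3).

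For the second condition, symmetrize the algorithm by permuting the arms at random, as in [1]. Then $\mathbb E_\sigma N_a=u_{\sigma_a}$. The sum $\sum_{\sigma'\ne\sigma}\mathbb P_{\sigma'}(\text{output }\sigma)$ is the same for all $\sigma\in\mathcal S$. It therefore equals the average error probability, which is at most $\delta$. By Proposition 1 and (13), each term is at least $\exp(-2\sum_au_{\sigma_a}K_{\sigma_a\sigma'_a})$. This proves the second condition.

**Upper bound.** Let $t\in\mathcal R_\delta(B)$. The following rule is in the spirit of the ordering and gap rules of [14, 15]. For an arm $a$ with current samples $x$, define the score
$$Z_a^i=\min_{j\ne i}\big\{\log(p_i/p_j)(x)-t_iB_{ij}\big\}.$$
The arm *claims* type $i$ if $Z_a^i>0$. It can claim at most one type. Repeat the following:

1. If some arm makes no claim, pull it.
2. Otherwise, if some type $i$ has more than $n_i$ claimants, pull the claimant with the smallest $Z_a^i$.
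3. Otherwise, stop and output the claims, which form a rearrangement of $\sigma$.

*Correctness.* Suppose the truth is $\sigma'$ and the output is $\hat\sigma\ne\sigma'$. The likelihood ratio of $\hat\sigma$ to $\sigma'$ is then at least $\exp(\sum_at_{\hat\sigma_a}B_{\hat\sigma_a\sigma'_a})$. So this output has probability at most $\exp(-\sum_at_{\hat\sigma_a}B_{\hat\sigma_a\sigma'_a})$. This expression is invariant under simultaneous permutations, so its sum over $\hat\sigma\ne\sigma'$ equals the second sum in (3). The error probability is at most $\delta$.

*Cost.* Draw all sample sequences in advance. Let $Y_i$ be the maximum of $0$ and the supremum of $Z_b^i$ over all arms $b$ not of type $i$ and all sample sizes. By the maximal inequality for likelihood ratios and (3),
$$\mathbb P(Y_i>z)\le\sum_{j\ne i}n_je^{-t_iB_{ij}-z}\le e^{-z}/2\qquad(z\ge0).$$
Hence $\mathbb Ee^{Y_i/2}\le2$.

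Let $a$ be an arm of type $i$. Once $Z_a^i>Y_i$, this arm is never pulled again. Indeed, it claims $i$, and any set of more than $n_i$ claimants of $i$ contains an impostor with a smaller score.

The samples of $a$ are independent of $Y_i$. For $s\ge2t_i$, Markov's inequality applied to $\sqrt{p_j/p_i}$ gives
$$\mathbb P(N_a>s)\le\mathbb E\big[e^{Y_i/2}\big]\sum_{j\ne i}e^{-(s-t_i/2)B_{ij}}\le2\cdot2^{-(s/t_i-1/2)}.$$
The last step uses the first condition of (3). Summing over $s$ gives $\mathbb EN_a\le C(t_i+1)$. ∎
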